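# Flat Rates, Data Caps and Pay-As-You-Go under Competition: Tight Welfare Bounds for Networks with Bounded Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ma and Xu showed that a single congested Internet service provider (ISP) gains nothing from a data cap when users' values are independent of their demands and follow a power law. We ask which tariffs allow *competition* to protect social welfare in their model. Values lie in $[1,H]$ and may be correlated with demands in any way. Each of $N\ge2$ providers posts one plan, there is no free provider, and total demand is at most a fixed multiple of each provider's capacity. For every fixed $N$, we determine the order of the worst-case ratio of optimal to equilibrium welfare over mixed Nash equilibria. The ratio is 1) unbounded under flat rates, 2) $\Theta(\log H)$ under two-part tariffs with data caps, and 3) $\Theta((\log H)^{1/N})$ under pay-as-you-go pricing, where users with zero surplus stay out. More generally, under a tie-breaking convention, any $k$ competing pay-as-you-go providers guarantee $O((\log H)^{1/k})$ whatever plans the others post. Additional competitors thus lower the exponent of the loss under pay-as-you-go pricing, but not when all providers may use two-part tariffs.

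## I. Introduction

Internet access is commonly sold at a flat rate, by pay-as-you-go, or through a two-part tariff in which a lump-sum fee covers usage up to a data cap. Wang, Ma and Xu [1] model all three in a market where congestion reduces the data a user can consume. They define equilibrium among users for any number of providers, and then optimize the tariff of one provider. Their regulatory advice is aimed at monopolies, since competition is expected to improve welfare elsewhere.

This leaves two questions open: 1) how much welfare competition actually guarantees in such a market, and 2) whether the guarantee depends on the form of the tariff.

The usual Bertrand argument does not answer them. A provider with fewer subscribers is faster, and speed is worth most to the users with the highest values. Providers can therefore become differentiated through their prices alone, and high fees can survive competition.

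We answer both questions in the worst case, with no assumption on the shape of the user distribution. We assume that values lie in $[1,H]$, that each provider posts one plan, and that there is no free provider. We also assume that total demand is at most $\lambda$ times each provider's capacity. For fixed $N\ge2$ and $\lambda>0$, the worst ratio of optimal to equilibrium welfare is as follows.

| Plans allowed | Pure equilibria | Mixed equilibria |
|---|---|---|
| Flat rate | unbounded | unbounded |
| Two-part with data cap | $\Theta(\log H)$ | $\Theta(\log H)$ |
| Pay-as-you-go (users with zero surplus stay out) | $O(1)$ | $\Theta((\log H)^{1/N})$ |

Our contributions are the following.

- We show that flat-rate competition has no welfare guarantee, even if all users have the same value (Theorem 1).
- We show that two-part competition has a logarithmic guarantee, whose order no fixed number of competitors improves (Theorem 2). This holds however light the congestion is. In the markets that prove the lower bound, a pay-as-you-go mandate would get every user served.
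- Our main result is that $k$ competing pay-as-you-go providers reduce the logarithm to its $k$-th root (Theorem 3). It uses a tie-breaking convention, and allows unequal capacities and arbitrary plans by the remaining providers. The exponent is tight (Theorem 4).

These results give a reason to regulate the form of tariffs that does not appear in the single-provider analysis, and that requires no knowledge of users' values.

## II. Related Work

Our users, tariffs and congestion model come from [1]. We drop its assumptions of independence and power-law values, and we let all providers choose their plans strategically.

The closest efficiency results concern linear prices on parallel congestible links. Acemoglu and Ozdaglar [2] proved a tight bound of $5/6$ for pure equilibria with homogeneous users. Hayrapetyan *et al.* [3] and Ozdaglar [4] treated elastic demand, and Harks *et al.* [5] studied price ceilings. In these models a given delay costs every user the same amount, so providers cannot sort users by speed. Reitman [6] studied such sorting, Scotchmer [7] studied competition in two-part tariffs among shared facilities, and Ma [8] studied usage-based competition among ISPs.

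Welfare bounds for other price games appear in [9]–[11]. We know of no earlier bound of order $(\log H)^{1/N}$ for price competition, nor of a worst-case separation of the three tariff forms.

Several ingredients of our proofs are standard.

- The logarithm comes from the equal-revenue argument used in item pricing [12].
- The construction for Theorem 2 couples a congestion game like that of [2] with a vertically differentiated oligopoly in the style of Shaked and Sutton [13].
- The randomization in Theorem 4 resembles Varian's model of sales [14].
- Undercutting from the top of the price support is the classical way to analyze randomized Bertrand equilibria; see [15], [16]. Theorem 3 rests on a quantitative version that withstands congestion feedback.

## III. Model

### A. Users, Plans and Congestion

Users form a nonatomic population with finite measure $\mu$. A user has a desirable demand $u\in(0,1]$ and a per-unit value $v\in[1,H]$. The joint distribution of $(u,v)$ is arbitrary and may have atoms. The *mass* of a set of users is its total demand, so $dm=u\,d\mu$. We write
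$$A=\int dm,\qquad W=\int v\,dm,\qquad M(p)=m\{v>p\},\qquad L=1+\ln H .$$

A *two-part plan* $(g,f,p)$ has a data cap $g\ge0$, a lump-sum fee $f\ge0$ and a per-unit fee $p\ge0$. It charges $f+p(y-g)^+$ for usage $y$. It is a *flat rate* if $p=0$, and *pay-as-you-go* with price $p$ if $f=g=0$.

A provider $i$ with data load $d_i$ has *speed* $x_i=s_i(d_i)$, and its subscribers can consume at most $ux_i$. As in [1], a subscriber consumes $ux_i$ if $v\ge p_i$, and $\min(ux_i,g_i)$ otherwise. Her utility is
$$\pi_i=v\min(ux_i,g_i)+(v-p_i)^+(ux_i-g_i)^+-f_i. \tag{1}$$
This is concave and non-decreasing in $x_i$, with slope at most $uv$. A user subscribes to one provider, or stays out and receives zero.

**Assumption 1.** Each $s_i:[0,A]\to(0,1]$ is non-increasing, satisfies $s_i(0)=1$, and has Lipschitz constant at most $\lambda/A$, where $\lambda>0$.

Assumption 1 is in force throughout. The specification in [1] is the *exponential* one, $s_i(d)=e^{-d/c_i}$ with capacity $c_i$. It satisfies the assumption when $c_i\ge A/\lambda$, and all our lower bounds use it.

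Since $d_i\le Ax_i$, we have $x_i\ge1-\lambda x_i$. Every speed is therefore at least
$$\sigma=1/(1+\lambda).$$

### B. Market Equilibrium

**Definition 1.** Given the plans, a *market equilibrium* assigns almost every user to one of her best options, at the speeds that the assignment itself induces.

An option is *saturated* for a user if a higher speed would not raise her utility from it. Staying out counts as saturated. Fix an order of the options with staying out first. A market equilibrium is *regular* if almost every user who has a saturated best option takes the first such option.

Regularity only concerns ties. When all plans are pay-as-you-go, it says that users with zero surplus stay out.

**Proposition 1.** *A market equilibrium always exists. A regular one exists if all plans are pay-as-you-go, or if $(u,v)$ has a density.*

**Proposition 2.** *Let $x$ and $x'$ be the speeds in regular market equilibria before and after provider $i$ changes its plan. If its subscribers afterwards have mass $a$, then $x'_j\le x_j+\lambda a/A$ for all $j\ne i$.*

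By Proposition 2, a provider that attracts little traffic cannot set off a large improvement in its rivals' service.

### C. Competition among Providers

We fix a measurable *selection* of one market equilibrium for each profile of plans. It is regular if all the selected equilibria are regular. In a *Nash equilibrium*, providers randomize independently over the allowed plans, and each maximizes its expected revenue $R_i$.

We denote by $S$ the expected social welfare $\mathbb E\int vy\,d\mu$. It is the sum of user utilities and revenues, so $\sum_iR_i\le S$. The optimal welfare $S^\circ$ is the supremum over all feasible assignments of providers and usages. Giving every user $\sigma u$ units at one provider is feasible, and hence
$$\sigma W\le S^\circ\le W.$$

## IV. Flat-Rate and Two-Part Competition

We first consider markets in which providers may charge lump-sum fees. All proofs are in the Appendix.

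### A. Flat Rates

**Theorem 1.** *Fix $N\ge2$ and $\lambda>0$, and allow only flat rates. There are markets with $H=1$, exponential speeds and equal capacities that have a pure Nash equilibrium with $S^\circ/S$ arbitrarily large.*

Congestion lets providers keep a positive fee on heavy users. The same fee can exclude light users who together account for almost all the demand.

### B. The Impact of Data Cap

With two-part plans, a provider can always switch to charging by usage. This option limits how much value can go unserved.

**Proposition 3.** *Suppose that provider $i$'s plan is independent of the other plans, and that no pay-as-you-go plan would earn it more than $R_i$. Let $C=16/\sigma^3$. Under any selection,*
$$W\le C(S+LR_i), \tag{2}$$
$$pM(p)\le 2CS\quad\text{for all }p\ge0. \tag{3}$$
*If $R_i>0$, then for all $b>0$,*
$$\int_{v\le b}v\,dm\le CS+CR_i\big(1+\ln^+(bA/R_i)\big). \tag{4}$$

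The resulting logarithmic bound has the order familiar from monopoly pricing. The next theorem shows that competition does not improve this order.

**Theorem 2.** *Allow all two-part plans.*

1. *Under any selection, every Nash equilibrium satisfies $S^\circ\le C(1+L/N)\,S$.*
2. *For every $N\ge2$ and $\lambda>0$ there is $c_{N,\lambda}>0$ with the following property. For all large $H$, some market with exponential speeds has a pure Nash equilibrium with $S^\circ\ge c_{N,\lambda}L\,S$.*
3. *In the markets of part 2, allow only pay-as-you-go plans and use a regular selection. Then every price $p\ge1$ is strictly dominated. Under the remaining prices all users are served and $S\ge S^\circ/(1+\lambda)$.*

In the equilibrium of part 2, the cap divides the market. Light users stay below it and pay the lump-sum fee, while heavy users pay in proportion to usage. Competition for heavy users leaves the providers with different speeds. These differences give every provider some market power over the light users with the highest values. Each provider then prefers a high lump-sum fee to serving the other light users, who hold most of the potential welfare.

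## V. Pay-As-You-Go Competition

A pay-as-you-go provider cannot divide the market in this way. To carry substantial traffic, it must offer a low price to everyone.

### A. The Impact of the Number of Providers

**Theorem 3.** *Let $K$ be a set of $k\ge1$ providers restricted to pay-as-you-go plans. Suppose that their prices are independent of each other and of the remaining plans, and that each is a best response among pay-as-you-go plans. The remaining providers may post arbitrary, possibly random, two-part plans. Under a regular selection,*
$$S^\circ\le C_\lambda\,L^{1/k}\,S,$$
*where $C_\lambda$ depends only on $\lambda$. If $k\ge2$ and the prices in $K$ are deterministic, then $S^\circ\le C_\lambda S$.*

Theorem 3 covers every Nash equilibrium of the pay-as-you-go game, with $k=N$. Its constant does not depend on $k$. For a given $\lambda$, therefore, $k\ge\ln L$ such providers guarantee a constant fraction of the optimal welfare.

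**Theorem 4.** *For every $N\ge2$ and $\lambda>0$ there is $c_{N,\lambda}>0$ with the following property. For all large $H$, some market has a symmetric Nash equilibrium of the pay-as-you-go game, under a regular selection, with*
$$S^\circ\ge c_{N,\lambda}\,L^{1/N}\,S.$$
*The market has exponential speeds, equal capacities, identical demands and atomless values.*

### B. The Source of the Exponent

Theorem 3 follows from a bound on revenue in which $H$ does not appear.

**Proposition 4.** *In the setting of Theorem 3, let $k\ge2$ and $R=\min_{i\in K}R_i>0$. Put*
$$Z=\frac WR,\qquad b=2^{13}\lambda Z^2\,\frac WA,\qquad \gamma=\Pr\Big(\min_{i\in K}p_i\le b\Big).$$
*Then $R\le16\,\gamma^{k-1}\sup_p pM(p)$.*

A provider whose price exceeds $b$ is almost empty, and two such providers are almost perfect substitutes. The highest prices can therefore earn substantial revenue only when *all* of the other $k-1$ providers charge low prices and are congested. This has probability at most $\gamma^{k-1}$.

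If most of the value is spread over $L$ scales of high values, equilibrium revenue must be of order at least $W/L$, or a provider would cut its price. Hence $W/L\lesssim\gamma^{k-1}S$. A *single* low price is enough to serve these users, so $\gamma\lesssim S/W$. Together these give $(W/S)^k\lesssim L$.

### C. Regulatory Implications

The fee regulation suggested in [1] requires a regulator to know the right fee levels. Theorem 3 concerns only the form of the tariff, and it applies even if the rule binds just some of the providers. Those providers must be *restricted* to pay-as-you-go. By Theorem 2, merely permitting it is not enough.

These are statements about the worst equilibria of the worst markets. They do not say that pay-as-you-go pricing raises welfare in every market.

## VI. Conclusions

For a fixed number of providers and a bounded load, we determined the order of the worst-case welfare loss under the three tariff forms of [1]. It is unbounded for flat rates, logarithmic for two-part plans, and the $N$-th root of a logarithm for pay-as-you-go.

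Three questions remain open. The first is whether the lower bound of Theorem 2 persists when providers post menus of plans. The second is whether revenue-maximizing two-part providers can improve the exponent $1/k$ in Theorem 3. The third is the exact dependence of the bounds on $N$ and $\lambda$.

## Appendix

**Proof of Proposition 1.** For a speed vector $x$, let $\mathcal D(x)$ be the set of load vectors obtained by assigning users to best options. Each user's set of best options is upper semicontinuous in $x$, and her usage is continuous and at most $u$.

We use Aumann's results [17]. Over a nonatomic space, the integral of an integrably bounded correspondence with nonempty closed values is nonempty, convex and compact. It is upper semicontinuous in a parameter wherever almost every integrand is. Kakutani's theorem then gives a fixed point of $d\mapsto\mathcal D(s_1(d_1),\dots,s_N(d_N))$ on $[0,A]^N$.

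If all plans are pay-as-you-go, let the users with $v\le\min_ip_i$ stay out and apply this argument to the rest. Their best options are unsaturated, so the equilibrium is regular.

If $(u,v)$ has a density, permit only the choices allowed by regularity. Provider $i$ is saturated exactly when $v\le p_i$ and $ux_i\ge g_i$. By (1), saturated utilities do not depend on $u$, while unsaturated utilities strictly increase with $u$. At any given $x$, almost every user thus has no tie between a saturated and an unsaturated option, and has $ux_i\ne g_i$ for all $i$. Her permitted choices are upper semicontinuous at $x$, and the same argument applies. ∎

**Proof of Proposition 2.** Let $J=\{j\ne i:x'_j>x_j\}$. Consider a user who subscribed to some $j\in J$ before the change and takes an option $l\ne i$ after it. Write $\pi$ and $\pi'$ for her utilities before and after.

Suppose that $l\ne j$. We have $\pi'_l\ge\pi'_j\ge\pi_j\ge\pi_l$, and we claim that $\pi'_l>\pi_l$. Otherwise all four are equal, and by concavity $j$ is saturated in both equilibria. Regularity of the second equilibrium implies that $l$ is saturated there and precedes $j$. Since $\pi_l=\pi'_l$, option $l$ was also a saturated best option in the first equilibrium. This contradicts the regularity of that equilibrium.

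Hence $l\in J$, and her new usage exceeds $ux_l$, since otherwise the same utility was available before. If instead $l=j$, her usage does not fall. In both cases her new usage divided by $x_l$ is at least her old usage divided by $x_j$.

For the users who move to $i$, the latter ratios total at most $a$. Integrating gives
$$\sum_{j\in J}\frac{d'_j}{x_j}\ge\sum_{j\in J}\frac{d_j}{x_j}-a .$$
Every $j\in J$ has $d'_j<d_j$ and $x_j\le1$, so $d_j-d'_j\le a$. Assumption 1 completes the proof. ∎

**Exponential speeds.** The lower bounds use the following notation. Let $\psi(q)=qe^q$. Suppose that a provider of capacity $c$ has subscribers of mass $a$, all consuming as much as they can. Its speed is then $X(a)=e^{-q}$ and its load is $\ell(a)=cq$, where $a=c\psi(q)$. We have
$$X'(a)=-\frac{e^{-2q}}{c(1+q)},\qquad \ell'(a)=\frac1{\psi'(q)}.$$
Thus $X$ is convex and decreasing, and $\ell''<0$.

**Lemma 1.** *Suppose that speeds are exponential, $A\ge1$, and all plans are pay-as-you-go. Let $\xi_0=\frac12\big(1-e^{-\sigma/(N\max_jc_j)}\big)$. The price $\xi_0$ earns at least $R_0=\xi_0^2\min_jc_j$ against any rival prices.*

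*Proof.* All users subscribe, so some provider has load at least $\sigma/N$ and speed at most $1-2\xi_0$. Its subscribers have $v\ge1$ and do not strictly prefer the provider charging $\xi_0$. The speed $x$ of the latter therefore satisfies $x(1-\xi_0)\le1-2\xi_0$. Hence $x\le1-\xi_0$, and its load is at least $\xi_0\min_jc_j$. ∎

**Proof of Theorem 1.** Take $A$ large and give every provider capacity $A/\lambda$. Let
$$f=\frac{|X'(1/N)|}{N-1},\qquad \alpha=\frac f{4N}.$$
Then $f\le\lambda/A<X(1)$.

All values equal $1$. Heavy users have $u=1$ and mass $1$. Light users have demands in $[u_1,\alpha]$, with population density $\alpha/u^2$. We choose $u_1$ so that their mass $\alpha\ln(\alpha/u_1)$ equals $A-1$.

If every provider charges $f$, the light users stay out and the heavy users split equally. Each provider earns $f/N$.

A deviation to a fee $f'\le\alpha$ earns at most $f'(1+\alpha/f')\le2\alpha<f/N$. A fee $f'>\alpha$ attracts no light user. If it attracts heavy mass $a>0$, some rival has mass at most $(1-a)/(N-1)$. Hence $X(a)-f'\ge X\big(\frac{1-a}{N-1}\big)-f$, and the revenue is at most
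$$af+\ell(a)-aX\Big(\frac{1-a}{N-1}\Big).$$
This function is concave in $a$. At $a=1/N$ its derivative is $f+X'(1/N)/(N-1)=0$ and its value is $f/N$.

The profile is therefore a Nash equilibrium. It has $S\le1$, while $S^\circ\ge\sigma A$. ∎

**Proof of Proposition 3.** Call a user *underserved* if her utility is at most $\sigma uv/2$. The integral of $v\,dm$ over the other users has expectation at most $2S/\sigma\le CS$. Let $Y(p)$ be the expected mass of underserved users with $v>p$. We claim that
$$pY(p)\le CR_i. \tag{5}$$

Fix the realized plans, and let $i$ switch to the pay-as-you-go price $\sigma p/4$. No speed can rise by more than $1-\sigma$. A previously underserved user therefore gets at most $uv(1-\sigma/2)$ from any option other than $i$. There are two cases.

- The new speed of $i$ is at least $1-\sigma/4$. Then each such user with $v>p$ gets more than $uv(1-\sigma/4)^2$ from $i$. She subscribes to $i$ and consumes at least $3u/4$.
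- The new speed is lower. Then the load of $i$ is at least $\sigma A/(4\lambda)\ge\sigma^2A/4$.

In both cases the load is at least $\sigma^2/4$ times the mass of underserved users with $v>p$. Taking expectations gives $R_i\ge\sigma^3pY(p)/16$, which is (5).

The underserved users hold expected value $\int_0^HY(p)\,dp$. Since $Y$ is constant on $[0,1)$, (5) bounds this by $CLR_i$, which proves (2).

Next, $pM(p)\le CS+pY(p)\le2CS$, which is (3).

Finally, the underserved users with $v\le b$ hold expected value at most $\int_0^b\min(A,CR_i/p)\,dp$. This gives (4). ∎

**Proof of Theorem 2.** Part 1 follows from (2), because some provider has $R_i\le S/N$. For part 2, we construct equilibria of two separate games and then couple them.

*Step 1: heavy users.* These users have $u=v=1$ and mass $1$. Choose weights $0<w_1<\dots<w_N$ with sum $1$. For $U\in(0,1)$, define $q_i>0$ by
$$e^{-q_i}=U\Big(1+\frac{q_i}{1-w_i}\Big). \tag{6}$$
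Choose capacities $c_i$ proportional to $w_i/\psi'(q_i)$, scaled so that the masses $a_i=c_i\psi(q_i)$ sum to $1$.

As $U\to1$, all $q_i\to0$ and all $c_i\to\infty$. Fix $U$ so that every $c_i>2/\lambda$. The speeds $x_i=e^{-q_i}$ satisfy $U<x_1<\dots<x_N$. At the prices $p_i=1-U/x_i\in(0,1)$, every provider gives a heavy user utility $U$.

At price $p_j$, provider $j$ offers heavy users utility at most $U'$ exactly when its mass is at least
$$m_j(U')=c_j\,\psi\big((q_j+\ln(U/U'))^+\big).$$
For $a<1$, define $U_i(a)$ by $\sum_{j\ne i}m_j(U_i(a))=1-a$, and extend it continuously to $a=1$. Each $m_j$ is convex and non-increasing, with slope at most $-c_j$ where it is positive. Hence $U_i$ is convex, increasing and Lipschitz.

Write $X_i$ and $\ell_i$ for $X$ and $\ell$ at capacity $c_i$. The revenue from serving heavy mass $a\in[0,1]$ is
$$B_i(a)=\ell_i(a)-aU_i(a),$$
which is strongly concave. Differentiating gives
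$$B_i'(a_i)=\frac1{\psi'(q_i)}\Big[1-Ue^{q_i}\Big(1+\frac{q_i}{1-w_i}\Big)\Big],\qquad w_i=\frac{c_i\psi'(q_i)}{\sum_jc_j\psi'(q_j)}. \tag{7}$$
This vanishes by (6). So $a_i$ maximizes $B_i$, and $B_i(a_i)=a_i(x_i-U)>0$.

*Step 2: a game with fixed speeds.* Put $x_0=P_0=0$ and $\Delta_i=x_i-x_{i-1}$. Consider buyers with a uniformly distributed taste $t\le1$ and utility $tx_i-P_i$, where option $0$ is staying out. Let $t_i=(P_i-P_{i-1})/\Delta_i$ and $t_{N+1}=1$. With the convention $1/\Delta_{N+1}=0$, the first-order conditions are
$$t_{i+1}-t_i=P_i\Big(\frac1{\Delta_i}+\frac1{\Delta_{i+1}}\Big). \tag{8}$$
For $i<N$, they say that $P_i$ is half of a weighted average of $P_{i-1}$ and $P_{i+1}$. They also say that $P_N=(P_{N-1}+\Delta_N)/2$. This linear system is a contraction. It is therefore nonsingular, and iterating from zero shows that its solution is positive. By (8), $0<t_1<\dots<t_N<1$.

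Fix $t_0=t_1/2$. Let $D_i(P,x')$ be the length of the set of tastes in $[t_0,1]$ that choose $i$ at price $P$ when the speeds are $x'$. For $x'$ near $x$, it is continuous in all prices and speeds.

The pairs $(t,P)$ for which $i$ is a best option form a convex set. Hence $D_i(P,x)$ is concave and non-increasing in $P$ where it is positive, and $PD_i(P,x)$ is concave there. Near $P_i$ the latter is a strictly concave quadratic, stationary at $P_i$ by (8). So $P_i$ is its unique maximizer. Call the maximum $\Lambda_i$, and note that $0<\Lambda_i\le P_i$. Fix $\alpha>0$ with $4\alpha<\min_i\Lambda_i$.

*Step 3: the combined market.* Let $\varepsilon$ and $\eta=1/H$ be small. To the heavy users we add two groups of *light* users, both with demand $u_0=H^{-2}$:

- *premium* users, with values $Ht$ for $t\in[t_0,1]$ and mass element $\varepsilon\eta\,dt$;
- *middle* users, with values $v\in[\sqrt H,\alpha H]$ and mass element $\alpha\varepsilon\,dv/v^2$.

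The light users have total mass $\omega\le2\varepsilon/\sqrt H$. Thus $A\le2$, and Assumption 1 holds. Provider $i$ posts
$$p_i=1-U/x_i,\qquad f_i=P_i/H,\qquad g_i=f_i/p_i. \tag{9}$$
For large $H$ we have $u_0<g_i<\sigma$. Heavy users then pay exactly $p_i$ per unit, and light users pay exactly $f_i$. A premium user's utility at speed $x'_i$ is $(tx'_i-P_i)/H$. No middle user subscribes, because $P_i>\alpha$.

We keep $q_i,x_i,t_0,\alpha$ and $\Lambda_i$ fixed, and adjust $(c,U,P)$ slightly so that (9) is an exact equilibrium.

First consider outcomes near the intended one, with the rivals of $i$ using (9). Suppose that the subscribers of $i$ have mass $a$ and consume as much as they can, and that its light subscribers pay $P/H$. Suppose also that no middle user subscribes and that every provider has heavy users.

Let $U'$ be the heavy users' utility. The speeds are $x'_i=X_i(a)$ and $x'_j=x_jU'/U$ for $j\ne i$. Mass balance reads
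$$a+\sum_{j\ne i}m_j(U')=1+\varepsilon\eta(1-t'_1),$$
where $t'_1$ is the taste indifferent between provider $1$ and staying out. By the implicit function theorem, this determines $U'$ near $U$ as $U_i(a)$ plus $\varepsilon\eta$ times a smooth function. With $D=D_i(P,x')$, the revenue of $i$ is
$$\Psi_i(a,P)=(a-\varepsilon\eta D)\big(X_i(a)-U'\big)+\varepsilon PD=B_i(a)+\varepsilon G_i(a,P). \tag{10}$$
Here $G_i$ is smooth in $(a,P)$ and in all parameters, and it equals $PD$ when $\eta=0$.

Now impose the following $2N+1$ equations on $(c,U,P)$:
$$\sum_jc_j\psi(q_j)=1+\varepsilon\eta\Big(1-\frac{P_1}{x_1}\Big),\qquad \partial_a\Psi_i=\partial_PG_i=0\ \text{ at }\big(c_i\psi(q_i),P_i\big)\ \text{ for all }i.$$
Steps 1 and 2 solve them at $\varepsilon=\eta=0$. We check that the Jacobian there is nonsingular.

The first equation and the equations $\partial_a\Psi_i=0$ do not involve $P$ there. On the hyperplane defined by the first equation, the weights $w$ are smooth coordinates for $c$, and $\partial_a\Psi_i$ is given by (7). It has negative derivatives in both $U$ and $w_i$. In a kernel vector, every $dw_i$ is therefore a negative multiple of $dU$. Since $\sum_idw_i=0$, all these components vanish. The remaining equations reduce to (8), which is nonsingular in $P$.

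For all small $(\varepsilon,\eta)$ there is thus a nearby solution, which we use from now on. The plans (9) then have a market equilibrium with speeds $x$, and we select it.

On a fixed small ball around $(a_i,P_i)$, for some constant $\zeta>0$,
$$\partial_{aa}\Psi_i\le-\zeta,\qquad \partial_{PP}\Psi_i\le-\zeta\varepsilon,\qquad \partial_{aP}\Psi_i=O(\varepsilon).$$
So $\Psi_i$ is concave on this ball for small $\varepsilon$. The revenue $R_i$ under (9) is its maximum there.

*Step 4: arbitrary deviations.* Suppose that along some sequence $(\varepsilon,\eta)\to(0,0)$, provider $i$ has a plan $(g,f,p)$ that earns more than $R_i$ in some market equilibrium. Let $B^*=\max B_i$. Evaluating (10) at the maximizer of $B_i$ and at $P_i$ gives
$$R_i\ge B^*+\varepsilon(\Lambda_i-o(1)). \tag{11}$$

Let $a'$ be the deviator's heavy mass and $U'$ the heavy users' utility. All heavy users subscribe, because the rivals' per-unit fees are below $1$. A rival $j$ with heavy users has mass $m_j(U')$. A rival without them has mass between $m_j(U')$ and $\omega$. Hence
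$$1-a'-N\omega\le\sum_{j\ne i}m_j(U')\le1-a'+\omega. \tag{12}$$
In particular, $U'\ge U_i(a')-O(\omega)$. We now bound the deviator's revenue from each group.

- Its heavy load $d$ satisfies $d\le a'e^{-d/c_i}$, so $d\le\ell_i(a')$. Heavy users pay $d-a'U'\le B_i(a')+o(\varepsilon)$.
- Middle users pay at most $2\alpha\varepsilon$. Indeed, they pay the lump-sum fee only if $vu_0\ge f$, and the per-unit fee only if $v\ge p$. Each fee yields at most $\alpha\varepsilon$.
- Premium users pay at most their total value, which is below $\varepsilon$.

Comparison with (11) gives three facts. First, $a'-a_i\to0$, by strong concavity. Second, the revenue from heavy users stays bounded away from zero. Third, the revenue from light users is at least $\varepsilon(\Lambda_i-o(1))$.

Since some light user subscribes, $f\le u_0H\to0$. The heavy users must then be paying the per-unit fee, so $p\le1$. All subscribers therefore consume as much as they can, and all light subscribers pay a common amount $P/H$ with $P\le1$.

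If $P\le\alpha$, the light users pay at most $3\alpha\varepsilon$, which is too little. So $P>\alpha$, and no middle user subscribes.

By (12), $U'-U\to0$. Every rival thus has heavy users, and $x'\to x$. The light users pay $\varepsilon PD_i(P,x')$. Continuity and the uniqueness in Step 2 now give $P-P_i\to0$.

The deviation is therefore eventually described by (10), at a point inside the ball of Step 3. It earns at most $R_i$, a contradiction. So (9) is a Nash equilibrium whenever $\varepsilon$ and $1/H$ are both below some positive threshold.

*Step 5: welfare.* Fix such an $\varepsilon$. The middle users are unserved, so $S\le1+\varepsilon$. On the other hand,
$$S^\circ\ge\sigma W\ge\sigma\alpha\varepsilon\ln\big(\alpha\sqrt H\big).$$
This proves part 2.

For part 3, the capacities stay near their values in Step 1, so the constant $R_0$ of Lemma 1 is bounded away from zero. Choose $\varepsilon$ also so that $2\varepsilon<R_0$. Under a regular selection, a price $p\ge1$ attracts only light users and earns at most $2\varepsilon$. It is strictly dominated by $\xi_0$. At prices below $1$, every user subscribes and consumes at least $\sigma u$, so $S\ge\sigma W\ge\sigma S^\circ$. ∎

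**Proof of Proposition 4.** Let $r=\sup_ppM(p)$. By regularity, every subscriber of $i\in K$ has $v>p_i$, so its revenue never exceeds $r$.

Let $\bar p$ be the largest point in the supports of the prices in $K$. Since $R>0$, we have $\bar p\le H$. If $\bar p\le b$, then $\gamma=1$ and the claim follows from $R\le r$. Assume from now on that $\bar p>b$, and suppose for a contradiction that
$$\gamma^{k-1}r<R/16. \tag{13}$$

Note that $Z\ge1$, and set
$$n=\lceil14\ln Z\rceil+4\le14Z,\qquad \kappa=2^{-12}Z^{-2},\qquad \delta=\frac{\bar p}{4n},\qquad z_j=\bar p-j\delta .$$
For $0\le j\le n$ we have $z_j\ge3\bar p/4>b/2$.

A pay-as-you-go provider with price at least $b/2$ has mass at most $2W/b=\kappa A/\lambda$. Its speed is thus at least $1-\kappa$. By Proposition 2, a deviation to such a price raises no other speed by more than $\kappa$.

Call a user *ordinary* if $v\le16Z\bar p$. For ordinary users,
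$$2\kappa v\le\frac{\bar p}{128Z}<\delta. \tag{14}$$
The other users have mass at most $W/(16Z\bar p)$, so they pay a provider in $K$ at most $R/16$.

Let $\nu_j$ be the number of providers in $K$ with price above $z_j$. Let $Q_j$ be the mass of their ordinary subscribers. Almost every price that $i$ uses earns $R_i$ in expectation. The expected revenue collected in $K$ at prices above $z_j$ is therefore
$$F_j=\sum_{i\in K}R_i\Pr(p_i>z_j)\le W.$$

*Step 1: undercutting.* Fix $j\le n-1$. Let $i\in K$ replace its price by $z_{j+1}$ whenever $p_i>z_j$.

A user counted in $Q_j$ had utility at most $u(v-z_j)$. After the deviation, any option other than $i$ gives her at most $u(v-z_j+\kappa v)$. Provider $i$ gives her at least $u(v-z_j+\delta-\kappa v)$. By (14), she chooses $i$.

The deviator thus earns at least $(1-\kappa)z_{j+1}Q_j\ge\frac23\bar pQ_j$. None of these deviations is profitable. Summing over $i\in K$ gives
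$$F_j\ge\tfrac23\,\bar p\,\mathbb E[\nu_jQ_j]\ge\tfrac43\,\bar p\,\mathbb E\big[Q_j\mathbf 1_{\{\nu_j\ge2\}}\big]. \tag{15}$$

*Step 2: sales at high prices.* Let $1\le j\le n-1$. Suppose that $i\in K$ has $p_i>z_{j-1}$ and an ordinary subscriber. Her utility is at most $u(v-z_j-\delta)$. A provider in $K$ with price in $[b/2,z_j]$ would give her at least $u(v-z_j-\kappa v)$, which is more.

So either $\nu_j\ge2$, or all the other prices in $K$ are below $b/2$. The latter event is independent of $p_i$ and has probability at most $\gamma^{k-1}$.

Conditionally on $p_i>z_{j-1}$, this event and the non-ordinary users together contribute at most $\gamma^{k-1}r+R/16\le R_i/8$ to the revenue of $i$, by (13). Let $e_i$ be its realized revenue from ordinary users. Then
$$\tfrac78R_i\Pr(p_i>z_{j-1})\le\mathbb E\big[e_i\mathbf 1_{\{p_i>z_{j-1},\ \nu_j\ge2\}}\big]. \tag{16}$$

Sum (16) over $i\in K$ and apply (15):
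$$\tfrac78F_{j-1}\le\bar p\,\mathbb E\big[Q_j\mathbf 1_{\{\nu_j\ge2\}}\big]\le\tfrac34F_j .$$
Hence $F_{j-1}\le\frac67F_j$. Since $\ln(7/6)\ge1/7$, iterating gives
$$F_2\le(6/7)^{n-3}W\le\tfrac67\,W/Z^2. \tag{17}$$

*Step 3: the top of the support.* Some $i\in K$ has $\Pr(p_i>z_1)>0$. Apply (16) to it with $j=2$, and divide by this probability. Using $e_i\le W$, independence and (17),
$$\tfrac78R\le W\sum_{l\in K\setminus\{i\}}\Pr(p_l>z_2)\le\frac{WF_2}{R}\le\tfrac67R .$$
This is a contradiction. ∎

**Proof of Theorem 3.** Since $S^\circ\le W$, it suffices to bound $W$. Let $R=\min_{i\in K}R_i\le S$. If $k=1$ or $R=0$, the claim follows from (2). Otherwise take $Z,b,\gamma$ from Proposition 4, and let $\rho=W/S$.

*Case 1: users with $v\le2b$ hold at least half of $W$.* We have $2bA/R=2^{14}\lambda Z^3$, so (4) gives
$$W/2\le CS+CR\big(1+\ln^+(2^{14}\lambda)+3\ln Z\big).$$
Moreover, $R\ln Z\le R\sqrt Z\le\sqrt{SW}$. Hence $\rho\le C'(1+\sqrt\rho)$, where $C'$ depends only on $\lambda$. So $\rho$ is bounded in terms of $\lambda$.

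*Case 2: users with $v>2b$ hold at least half of $W$.* With probability $\gamma$, some price in $K$ is at most $b$, and each of these users then has utility at least $\sigma uv/2$. Thus $S\ge\gamma\sigma W/4$, that is,
$$\gamma\le\frac4{\sigma\rho}. \tag{18}$$
If $\rho\le2C$, we are done. Otherwise (2) gives $R\ge W/(2CL)$. Proposition 4, (3) and (18) then give
$$\frac W{2CL}\le32\,CS\Big(\frac4{\sigma\rho}\Big)^{k-1}.$$
So $\rho^k\le64C^2(4/\sigma)^{k-1}L$. Since $k\ge2$, we obtain $\rho\le(32C/\sigma)L^{1/k}$.

Finally, suppose that the prices in $K$ are deterministic. Then $\gamma\in\{0,1\}$, and Proposition 4 excludes $\gamma=0$. In Case 2, (18) gives $\rho\le4/\sigma$. Case 1 already gave a bound independent of $H$. ∎

**Proof of Theorem 4.** Give every provider capacity $c=3/\lambda$ and every user demand $u=1$. Take $R_0$ from Lemma 1, and put
$$\alpha=\min(1,R_0/3),\qquad T=L^{1-1/N}.$$
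Let the values have density
$$\mathbf 1_{[1,2]}(v)+\frac\alpha{v^2}\mathbf 1_{(2,H]}(v)+\frac{2T}{H^2}\mathbf 1_{[H/2,H]}(v).$$
For large $H$, this density is at most $1$, the total mass satisfies $1\le A\le3$, and $W=\Theta(L)$. All constants below depend only on $N$ and $\lambda$.

*Existence.* Values are atomless, so every market equilibrium is regular. To compare two market equilibria at the same prices, add a dummy provider with price $H$ and apply Proposition 2 to it with $a=0$. This shows that speeds, and hence loads, are unique.

The correspondence in the proof of Proposition 1 is also upper semicontinuous in the prices, again because values are atomless. The unique loads are therefore continuous in the prices. The game on $[0,H]^N$ is thus continuous and symmetric. Glicksberg's fixed-point theorem [18], applied to the best responses against a common mixed strategy, gives a symmetric Nash equilibrium. Prices above $H$ earn nothing, so it remains an equilibrium when they are allowed.

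*Intermediate prices are not used.* By Lemma 1, each provider earns at least $R_0$. A price $p\in(2,\alpha H/T]$ earns at most $p(\alpha/p+T/H)\le2\alpha<R_0$. Such prices have probability zero.

Let $\gamma$ now denote the probability that a given provider charges at most $2$. We will show that $\gamma=O(L^{-1/N})$, and may assume that $\gamma>0$. The equilibrium revenue is then at most $2A\le6$. Also, almost every price $p\le2$ in use has $M(p)\ge R_0/2$.

*Providers with nearby prices share congestion.* Put $\beta=\min(1,R_0/(4N))$. Suppose that a provider with price $p$ has mass at least $\beta$. Its speed is at most $e^{-\sigma\beta/c}$. Since the density is at most $1$, it has subscribers with $v\ge p+\beta/2$. They do not prefer any other provider. So for $\xi<\beta/2$, a provider with price at most $p+\xi$ has speed at most
$$\frac{e^{-\sigma\beta/c}}{1-2\xi/\beta}.$$
Fix a constant $\xi\in(0,\beta/2)$ small enough that this is at most $1-\xi$.

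*Low prices are rare.* Some interval of length at most $\xi$ in $[0,2]$ contains a given provider's price with probability at least $\gamma\xi/3$. Let one provider deviate to the price $\xi H/4$. Its mass tends to zero as $H\to\infty$, so its speed is at least $1-\xi/4$ for large $H$.

With probability at least $(\gamma\xi/3)^{N-1}$, all its rivals price in that interval. The total subscribed mass is then at least $R_0/2$, so some rival has mass at least $\beta$. All rivals therefore have speed at most $1-\xi$.

In this event, a user with $v\ge H/2$ gets at least $(1-\xi/4)(1-\xi/2)v>(1-\xi)v$ from the deviator, and chooses it. The deviator earns at least $(\xi H/4)(3/4)(T/H)\ge\xi T/6$. The deviation is not profitable, so
$$(\gamma\xi/3)^{N-1}\,\xi T/6\le6 .$$
Hence $\gamma=O(T^{-1/(N-1)})=O(L^{-1/N})$.

*Welfare.* Unless some price is at most $2$, only users with $v>\alpha H/T$ are served. Therefore
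$$S\le N\gamma W+\alpha\ln(T/\alpha)+T=O(L^{1-1/N}).$$
Since $S^\circ\ge\sigma W=\Omega(L)$, the theorem follows. ∎

## References

[1] X. Wang, R. T. B. Ma, and Y. Xu, "The role of data cap in optimal two-part network pricing," arXiv:1503.01514.

[2] D. Acemoglu and A. Ozdaglar, "Competition and efficiency in congested markets," *Mathematics of Operations Research*, vol. 32, 2007.

[3] A. Hayrapetyan, É. Tardos, and T. Wexler, "A network pricing game for selfish traffic," *Distributed Computing*, vol. 19, 2007.

[4] A. Ozdaglar, "Price competition with elastic traffic," *Networks*, vol. 52, 2008.

[5] T. Harks, M. Schröder, and D. Vermeulen, "Toll caps in privatized road networks," arXiv:1802.10514.

[6] D. Reitman, "Endogenous quality differentiation in congested markets," *Journal of Industrial Economics*, vol. 39, 1991.

[7] S. Scotchmer, "Two-tier pricing of shared facilities in a free-entry equilibrium," *RAND Journal of Economics*, vol. 16, 1985.

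[8] R. T. B. Ma, "Usage-based pricing and competition in congestible network service markets," *IEEE/ACM Transactions on Networking*, vol. 24, 2016.

[9] S. Chawla and T. Roughgarden, "Bertrand competition in networks," in *Proc. SAGT*, 2008.

[10] M. Babaioff, R. Paes Leme, and B. Sivan, "Price competition, fluctuations, and welfare guarantees," arXiv:1411.2036.

[11] I. Caragiannis, X. Chatzigeorgiou, P. Kanellopoulos, G. A. Krimpas, N. Protopapas, and A. A. Voudouris, "Efficiency and complexity of price competition among single-product vendors," arXiv:1502.03945.

[12] M.-F. Balcan, A. Blum, and Y. Mansour, "Item pricing for revenue maximization," in *Proc. ACM EC*, 2008.

[13] A. Shaked and J. Sutton, "Relaxing price competition through product differentiation," *Review of Economic Studies*, vol. 49, 1982.

[14] H. R. Varian, "A model of sales," *American Economic Review*, vol. 70, 1980.

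[15] M. R. Baye and J. Morgan, "A folk theorem for one-shot Bertrand games," *Economics Letters*, vol. 65, 1999.

[16] O. Jann and C. Schottmüller, "Correlated equilibria in homogeneous good Bertrand competition," *Journal of Mathematical Economics*, vol. 57, 2015.

[17] R. J. Aumann, "Integrals of set-valued functions," *Journal of Mathematical Analysis and Applications*, vol. 12, 1965.

[18] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the American Mathematical Society*, vol. 3, 1952.
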